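\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Constant-Gap Equilibria for AP Channel Selection with Equal Powers or a Common Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish channel selection by access points (APs) is a potential game when the cross gains are symmetric. Throughput is measured at the users, where this symmetry fails and a pure Nash equilibrium need not exist. We ask how close to an equilibrium a network can be brought, for APs in the plane with power-law path loss of exponent $\theta\geq2$. Suppose that all APs have the same vacant channels and the same background noise on each channel. We show that, for arbitrary locations and powers, there is a channel selection from which no AP can gain more than $18\theta+3$ bits/s/Hz by deviating. The bound does not depend on the numbers of APs and channels, and one selection works for all user locations at once. If instead the powers are equal, a gap of $\theta\log_2 3$ is achievable for arbitrary vacant channels and noise. In both cases a gap of $\theta\log_2 3-3.1$ can be unachievable. If both the powers and the vacant channels differ, no finite gap can be guaranteed, even for eight APs.
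\end{abstract}

\section{Introduction}

In a database-assisted white-space network, each access point (AP) learns from a geo-location database which TV channels are vacant at its site, and serves its users on one of them. Chen and Huang \cite{CH} modeled competing APs as a game. The payoff of an AP is its throughput at a benchmark location on the edge of its coverage area. They showed that this is a potential game, so that better responses lead to a Nash equilibrium.

Their proof uses the identity $d_{in}=d_{ni}$, where $d_{in}$ is the distance from AP $i$ to the benchmark location of AP $n$. This is accurate when the cells are small compared with the distances between APs. It fails when cells are close together, which is when channel selection matters most. Without symmetry, three links suffice to rule out a pure equilibrium \cite[Example 2]{Yam}. For general interference games, no additive approximation can be guaranteed either \cite{BL}.

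The gains in \cite{CH} are not arbitrary, however, since they come from distances. This suggests the following question. \emph{Is there always a channel selection from which no AP can gain more than a constant number of bits/s/Hz at its actual user?} The model has two sources of heterogeneity: the APs have different powers, and the database offers them different spectrum. We find that the answer is yes with either source alone, and no with both. Our results, summarized in Table \ref{tab:sum}, hold for APs in the plane with path loss exponent $\theta\ge2$.

\begin{table}[t]
\caption{Smallest equilibrium gap that can be guaranteed (bits/s/Hz)}\label{tab:sum}
\centering\small
\begin{tabular}{|c|c|c|}
\hline
 & Common spectrum & Arbitrary vacant channels and noise\\ \hline
Equal powers & in $[\theta\log_2 3-3.1,\ \theta\log_2 3]$ & in $[\theta\log_2 3-3.1,\ \theta\log_2 3]$\\ \hline
Arbitrary powers & in $[\theta\log_2 3-3.1,\ 18\theta+3]$ & unbounded\\ \hline
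\end{tabular}
\end{table}

\begin{itemize}
\item \emph{Constant gap for arbitrary powers}: Our main result is that a network with a common spectrum (Section \ref{sec:model}) has a $(18\theta+3)$-Nash equilibrium that does not depend on the user locations. It follows from a partition theorem: any set of transmitters can be split among any number of channels so that, at every point of the plane, the power received on each channel, less its strongest signal, is at most $2^{18\theta+3}$ times the power received on any other channel.
\item \emph{Nearly exact gap for equal powers}: With equal powers, every equilibrium of the symmetric game is a $(\theta\log_2 3)$-Nash equilibrium of the actual game. This is optimal to within $3.1$ bits/s/Hz. The same lower bound shows that the linear growth in $\theta$ in the main result is necessary.
\item \emph{Impossibility}: With different powers and different vacant channels, eight APs on four channels can force an arbitrarily large gap.
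\item \emph{Algorithms}: For identical channels, a procedure run by the database achieves the constant gap in pseudo-polynomially many steps. A one-pass algorithm achieves the gap $\theta\log_2 3+\log_2N$ for $N$ APs.
\end{itemize}

Section \ref{sec:equal} sets up the model and treats equal powers. Section \ref{sec:common} proves the main result, and Section \ref{sec:neg} proves the impossibility result. Section \ref{sec:rel} discusses related work and Section \ref{sec:con} concludes.

\section{AP Channel Selection with Equal Powers}\label{sec:equal}

\subsection{System Model}\label{sec:model}

There is a set $\mathcal M=\{1,\dots,M\}$ of channels and a set $\mathcal N=\{1,\dots,N\}$ of APs, with $M,N\geq2$. AP $n$ has a location $x_n\in\mathbb R^2$, a power $P_n>0$, a nonempty set $\mathcal M_n\subseteq\mathcal M$ of vacant channels, and a benchmark location $y_n\in\mathbb R^2$. The $x_n$ are distinct, and no $y_n$ coincides with an AP. The noise at $y_n$ on channel $m$, including interference from incumbents, is $\omega_m^n>0$. Throughout, $\theta\geq2$. We write
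\[
D_{ij}=\|x_i-x_j\|,\qquad I_E(z)=\sum_{j\in E}\frac{P_j}{\|x_j-z\|^\theta}\quad(E\subseteq\mathcal N).
\]
For a profile $\boldsymbol a\in\prod_n\mathcal M_n$, the \emph{class} of channel $m$ is $A_m=\{n:a_n=m\}$. With the bandwidth normalized to one, the payoff in \cite{CH} is
\begin{equation}\label{eq:U}
U_n(\boldsymbol a)=\log_2\left(1+\frac{I_{\{n\}}(y_n)}{\omega^n_{a_n}+I_{A_{a_n}\setminus\{n\}}(y_n)}\right).
\end{equation}
The fraction in (\ref{eq:U}) is the signal-to-interference-plus-noise ratio (SINR) of AP $n$.

\begin{defn}[\textbf{$\epsilon$-Nash Equilibrium}]
A profile $\boldsymbol a$ is an $\epsilon$-Nash equilibrium if $U_n(m,a_{-n})\leq U_n(\boldsymbol a)+\epsilon$ for all $n\in\mathcal N$ and $m\in\mathcal M_n$. We call $\epsilon$ the gap.
\end{defn}

The network has a \emph{common spectrum} if $\mathcal M_n=\mathcal M$ and $\omega^n_m=\omega_m+\sigma_n$ for all $n$ and $m$. Here $\omega_m>0$ is the background level of channel $m$, and $\sigma_n\geq0$ is the noise of receiver $n$. If in addition all the $\omega_m$ are equal, the network has \emph{identical channels}.

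The \emph{symmetric game} is obtained by evaluating the interference sum in (\ref{eq:U}) at $x_n$ instead of $y_n$. Its cross distances are symmetric, so it has a Nash equilibrium and the finite improvement property \cite[Theorem 4]{CH}.

\subsection{Equilibrium Gap}

We first show that the symmetric game is a good guide when the powers are equal.

\begin{thm}\label{thm:equal}
If all powers are equal, then for arbitrary vacant channels, noise and benchmark locations, every Nash equilibrium of the symmetric game is a $(\theta\log_2 3)$-Nash equilibrium.
\end{thm}
\begin{proof}
Scale the powers and the noise so that all powers are $1$. Fix $n$, and let $d=\|x_n-y_n\|$ and $W_m(z)=\omega_m^n+I_{A_m\setminus\{n\}}(z)$. Put $h(w)=(w^{-1/\theta}+d)^{-\theta}$. The ratio $h(w)/w$ is decreasing and at most $1$, so $h$ is subadditive and $h(w)\le w$. The triangle inequality gives $\|x_j-y_n\|^{-\theta}\geq h(D_{jn}^{-\theta})$ for $j\neq n$. Hence $W_m(y_n)\geq h(W_m(x_n))$. The same holds with $x_n$ and $y_n$ exchanged, and so
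\[
\left|W_m(x_n)^{-1/\theta}-W_m(y_n)^{-1/\theta}\right|\leq d .
\]
In an equilibrium of the symmetric game, $W_{a_n}(x_n)\leq W_m(x_n)$ for all $m\in\mathcal M_n$. The actual SINR on channel $m$ is $(W_m(y_n)^{-1/\theta}/d)^\theta$. Thus, if the current SINR is $t^\theta$, the SINR after a deviation is at most $(t+2)^\theta$. By convexity,
\[
1+(t+2)^\theta\leq1+3^{\theta-1}(t^\theta+2)\leq3^\theta(1+t^\theta).\qedhere
\]
\end{proof}

No other method of selection can do much better.

\begin{thm}\label{thm:lower}
There is a network with equal powers and two identical channels that has no $(\theta\log_2 3-3.1)$-Nash equilibrium.
\end{thm}
\begin{proof}
Space an odd number $N$ of APs equally on a circle, and let $y_n$ be the midpoint of the arc from $x_n$ to $x_{n+1}$ (indices modulo $N$). Every profile has $a_n=a_{n+1}$ for some $n$. This AP $n$ has an SINR below $1$, so $U_n<1$.

If AP $n$ switches, only APs other than $n$ and $n+1$ can interfere with it. A chord is at least $2/\pi$ times its minor arc. By dominated convergence, as $N\to\infty$ the total power of these APs at $y_n$, divided by the signal, tends to
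\[
2\sum_{k\geq1}(2k+1)^{-\theta}\leq2\cdot3^{2-\theta}\left(\frac{\pi^2}{8}-1\right)<4.21\cdot3^{-\theta}.
\]
For large $N$ and small noise, the new SINR therefore exceeds $3^\theta/4.25$. The gain exceeds $\theta\log_2 3-\log_2 8.5$, and $\log_2 8.5<3.1$.
\end{proof}

Theorem \ref{thm:equal} fails for unequal powers, even with two identical channels. Put two unit-power APs at distance $1$ on channel $1$. At a small distance $\delta$ from each, put an AP of power $2\delta^\theta$ on channel $2$. This is an equilibrium of the symmetric game. If a strong AP has its user midway between the two strong APs, its gain from switching tends to infinity as $\delta$ and the noise tend to zero. A weak neighbor can thus hold an AP on the wrong channel.

\section{AP Channel Selection with a Common Spectrum}\label{sec:common}

We now allow arbitrary powers, and assume in this section that $\mathcal M_n=\mathcal M$ for all $n$.

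\subsection{Balanced Channel Selection}

We aim for a property that involves neither the users nor the noise.

\begin{defn}[\textbf{Balanced Profile}]
Let $C\geq1$. A profile is $C$-balanced if, for every point $y\notin\{x_1,\dots,x_N\}$ and the classes $A\neq\emptyset$ and $B$ of any two distinct channels, there is a $j\in A$ with $I_{A\setminus\{j\}}(y)\leq C\,I_B(y)$.
\end{defn}

\begin{lem}\label{lem:bal}
A profile is a $\log_2(1+C)$-Nash equilibrium if, for all $n$ and $m\neq a_n$,
\begin{equation}\label{eq:min}
\min\left\{I_{\{n\}}(y_n),\ \omega^n_{a_n}+I_{A_{a_n}\setminus\{n\}}(y_n)\right\}\leq C\left(\omega^n_m+I_{A_m}(y_n)\right).
\end{equation}
With identical channels, every $C$-balanced profile satisfies (\ref{eq:min}) for all benchmark locations.
\end{lem}
\begin{proof}
If the current SINR is $s$, then (\ref{eq:min}) bounds the SINR on channel $m$ by $C\max\{1,s\}$. The first claim follows, since $1+C\max\{1,s\}\leq(1+C)(1+s)$.

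For the second claim, apply balance at $y_n$. If the removed AP is $n$, then $I_{A_{a_n}\setminus\{n\}}(y_n)\leq CI_{A_m}(y_n)$. Otherwise $I_{\{n\}}(y_n)\leq CI_{A_m}(y_n)$. Both cases give (\ref{eq:min}), because $\omega^n_{a_n}=\omega^n_m$ and $C\geq1$.
\end{proof}

A simple rule gives a value of $C$ that grows with $N$. In the \emph{power-ordered algorithm}, the APs choose once each, in order of nonincreasing power. Each AP chooses a channel that minimizes the strongest single signal at its own location from the earlier APs on that channel. An empty channel counts as zero. This takes $\mathcal O(N^2+NM)$ operations.

\begin{thm}\label{thm:greedy}
The power-ordered algorithm returns a $3^\theta(N-1)$-balanced profile. With identical channels, this is a $(\theta\log_2 3+\log_2N)$-Nash equilibrium for all benchmark locations.
\end{thm}
\begin{proof}
Let $p_k=P_k^{1/\theta}$, and fix $y$, $A$ and $B$ with $|A|\geq2$. Let $i$ and $j$ be the two members of $A$ that are strongest at $y$, where $i$ chose later. Write the weaker of their two signals as $\lambda^{-\theta}$. Then $\|x_i-y\|\leq\lambda p_i$ and $\|x_j-y\|\leq\lambda p_j$, so $D_{ij}\leq2\lambda p_j$.

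Since $i$ chose $A$, some earlier $k\in B$ has $D_{ik}\leq2\lambda p_k$. As $p_i\leq p_k$, we get $\|x_k-y\|\leq3\lambda p_k$, and hence $I_B(y)\geq(3\lambda)^{-\theta}$. Without its strongest member, $A$ contributes at most $(N-1)\lambda^{-\theta}$ at $y$. Lemma \ref{lem:bal} gives the second claim.
\end{proof}

This argument compares individual signals. To remove the dependence on $N$, we must control sums of weak signals arriving from many distance scales.

\subsection{A Potential Function for Cluster Swaps}

For an AP $k$, a set $E$ of APs and a radius $r>0$, define
\begin{align*}
\mu_k(E,r)&=\sum_{j\in E\setminus\{k\}:\,D_{jk}\leq r}P_j,\\
J_k(E,r)&=\sum_{j\in E\setminus\{k\}}\frac{P_j}{\max\{D_{jk},r\}^\theta}=\int_r^\infty\mu_k(E,s)\,\theta s^{-\theta-1}ds,\\
T_k(E,r)&=P_kr^{-\theta}+J_k(E,r)=\int_r^\infty\left(P_k+\mu_k(E,s)\right)\theta s^{-\theta-1}ds.
\end{align*}
Thus $J_k$ is the interference at AP $k$ when all distances below $r$ are rounded up to $r$, and $T_k$ adds the AP's own signal at distance $r$. We set $T_k(E,\infty)=0$.

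Let $D_{\min}$ and $D_{\max}$ be the smallest and largest distances between two APs. The function $r^\theta J_k(E,r)$ is continuous and nondecreasing, and is at least $\mu_k(E,r)$. It tends to $0$ as $r\to0$ and is constant for $r\geq D_{\max}$.

For an AP $i$ in class $A$, let $R_i$ be the smallest $r$ with $r^\theta J_i(A,r)\geq P_i$, and let $R_i=\infty$ if there is none. This is the radius at which the signal of $i$ falls to the interference level. If $R_i$ is finite, then
\begin{equation}\label{eq:R}
R_i\leq D_{\max},\qquad R_i^\theta J_i(A,R_i)=P_i,\qquad R_i^\theta T_i(A,R_i)=2P_i .
\end{equation}
We fix the constants
\[
\gamma=\frac1{2\theta}\leq\frac14,\qquad \eta=180^{-2\theta},\qquad\text{so that }\eta^\gamma=\frac1{180}.
\]

\begin{defn}[\textbf{Stable Profile}]
An AP $i$ is unstable toward the class $B$ of another channel if $R_i<\infty$ and $R_i^\theta J_i(B,R_i)<\eta P_i$. A profile is stable if no AP is unstable.
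\end{defn}

\begin{defn}[\textbf{Cluster Swap}]
For $i\in A$, another class $B$ and a radius $r$, the cluster swap exchanges the channels of $A$ and $B$ within $Z_r=\{k:D_{ik}\leq r\}$. The two classes become $(A\cap Z_r)\cup(B\setminus Z_r)$ and $(B\cap Z_r)\cup(A\setminus Z_r)$.
\end{defn}

A swap moves an AP together with the weak neighbors that would otherwise hold it in place. It can create very strong interference across the boundary of $Z_r$. We therefore measure interference through its $\gamma$-th power, which makes the boundary effect integrable in $r$.

For $\tau>0$, let $\rho_k(E,\tau)$ be the smallest $r$ with $\mu_k(E,r)\geq\tau$, or $\infty$ if there is none. Define
\begin{equation}\label{eq:psi}
\psi_k(E)=\int_0^{P_k}T_k\left(E,\rho_k(E,\tau)\right)^\gamma d\tau,\qquad \Psi(E)=\sum_{k\in E}\psi_k(E).
\end{equation}
The \emph{potential} of a profile is $\sum_m\Psi(A_m)$. Enlarging $E$ can only increase $T_k$ and decrease $\rho_k$, and $T_k$ decreases in $r$. Hence $\psi_k(E)$ is nondecreasing in $E$. We first bound how fast it grows.

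\begin{lem}\label{lem:ins}
(a) If $Y$ is disjoint from $E\cup\{k\}$, then $\psi_k(E\cup Y)-\psi_k(E)\leq4P_kI_Y(x_k)^\gamma$.

(b) If $Y\subseteq E$ and $j\notin E$, then $\sum_{k\in Y}\left(\psi_k(E\cup\{j\})-\psi_k(E)\right)\leq18P_jI_Y(x_j)^\gamma$.
\end{lem}
\begin{proof}
We omit the argument $E$, and use tildes for the enlarged set. Let $\rho_k^*=\rho_k(P_k)$. The increase of $\psi_k$ is $F_k+G_k$, where
\begin{align}
F_k&=\int_0^{P_k}\left[\tilde T_k(\tilde\rho_k(\tau))^\gamma-T_k(\tilde\rho_k(\tau))^\gamma\right]d\tau\leq P_k\sup_r\left[\tilde T_k(r)^\gamma-T_k(r)^\gamma\right],\label{eq:F}\\
G_k&=\int_0^{P_k}\left[T_k(\tilde\rho_k(\tau))^\gamma-T_k(\rho_k(\tau))^\gamma\right]d\tau\nonumber\\
&\leq\int_0^{\rho_k^*}\min\{\tilde\mu_k(r)-\mu_k(r),P_k\}\left(-\frac{d}{dr}T_k(r)^\gamma\right)dr.\label{eq:G}
\end{align}
To obtain (\ref{eq:G}), write the bracket as an integral over $r$ and exchange the order of integration. The condition $\tilde\rho_k(\tau)\leq r<\rho_k(\tau)$ is equivalent to $\mu_k(r)<\tau\leq\tilde\mu_k(r)$, which no $\tau\leq P_k$ satisfies when $r\geq\rho_k^*$. For $r<\rho_k^*$ we have $\mu_k(r)<P_k$, so almost everywhere on that range
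\begin{equation}\label{eq:der}
-\frac{d}{dr}T_k(r)\leq2P_k\theta r^{-\theta-1}.
\end{equation}

(a) Let $I=I_Y(x_k)$. Since $\tilde T_k-T_k\leq I$, we have $F_k\leq P_kI^\gamma$. In (\ref{eq:G}), substitute $s=P_kr^{-\theta}$. We have $T_k(r)\geq s$ and $\tilde\mu_k(r)-\mu_k(r)\leq Ir^\theta=P_kI/s$. With (\ref{eq:der}), this gives
\[
G_k\leq2P_k\int_0^\infty\min\{I/s,1\}\,\gamma s^{\gamma-1}ds=\frac{2}{1-\gamma}P_kI^\gamma\leq3P_kI^\gamma .
\]

(b) For $k\in Y$, write $D_k=D_{jk}$ and $u_k=P_kD_k^{-\theta}$. By concavity,
\[
\tilde T_k(r)^\gamma-T_k(r)^\gamma\leq\gamma P_j\max\{r,D_k\}^{-\theta}\,T_k(r)^{\gamma-1}.
\]
The right side is largest at $r=D_k$, because $T_k(r)$ is decreasing and $r^\theta T_k(r)$ is nondecreasing. Thus
\begin{equation}\label{eq:Fb}
F_k\leq\gamma P_ju_kT_k(D_k)^{\gamma-1}.
\end{equation}
Call $k$ \emph{exposed} if $\rho_k^*>D_k$. By (\ref{eq:G}), $G_k=0$ unless $k$ is exposed. For exposed $k$, (\ref{eq:G}) and (\ref{eq:der}) give
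\begin{equation}\label{eq:Gb}
G_k\leq P_j\left[T_k(D_k)^\gamma-T_k(\rho_k^*)^\gamma\right]\leq P_j\left[(T_k(\rho_k^*)+2u_k)^\gamma-T_k(\rho_k^*)^\gamma\right].
\end{equation}

Divide the plane into six $60^\circ$ sectors with apex $x_j$. Order the members of $Y$ in one sector by nondecreasing $D_k$, and write $k\prec h$ if $k$ comes before $h$. The angle condition gives
\begin{equation}\label{eq:sector}
D_{kh}\leq D_h\qquad\text{for }k\prec h.
\end{equation}
Let $V_k=\sum_{h\succ k}u_h$. By (\ref{eq:sector}), $T_k(D_k)\geq V_k+u_k$. Then (\ref{eq:Fb}) and concavity give $F_k\leq P_j[(V_k+u_k)^\gamma-V_k^\gamma]$. These bounds telescope over the sector to at most $P_jI_Y(x_j)^\gamma$.

Next suppose that $k\prec h$ and $h$ is exposed. By (\ref{eq:sector}), $P_k\leq\mu_h(D_h)<P_h$. Hence $\mu_k(D_h)\geq P_h>P_k$, and so $\rho_k^*\leq D_h$. It follows that $h$ contributes at least $u_h$ to $T_k(\rho_k^*)$. Therefore $T_k(\rho_k^*)\geq V_k^*$, where $V_k^*$ is the sum of $u_h$ over the exposed $h\succ k$. For exposed $k$, (\ref{eq:Gb}) and concavity now give
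\[
G_k\leq2P_j\left[(V_k^*+u_k)^\gamma-(V_k^*)^\gamma\right].
\]
These bounds telescope over the exposed APs to at most $2P_jI_Y(x_j)^\gamma$. Each sector thus contributes at most $3P_jI_Y(x_j)^\gamma$, which proves (b).
\end{proof}

The next lemma allows the cost of merging two sets to be charged partly to each of them.

\begin{lem}\label{lem:merge}
If $X$, $Y_1$ and $Y_2$ are pairwise disjoint and $Y=Y_1\cup Y_2$, then
\[
\Psi(X\cup Y)-\Psi(X)-\Psi(Y)\leq22\Bigg(\sum_{k\in Y_1}P_kI_X(x_k)^\gamma+\sum_{j\in X}P_jI_{Y_2}(x_j)^\gamma\Bigg).
\]
\end{lem}
\begin{proof}
Call the two sums $S_1$ and $S_2$. When $Y$ is enlarged by $X$, the terms $\psi_k$ with $k\in Y_1$ grow by at most $4S_1$ in total, by Lemma \ref{lem:ins}(a). The terms with $k\in Y_2$ grow by at most $18S_2$, by adding the members of $X$ one at a time and using Lemma \ref{lem:ins}(b).

For the terms $\psi_j$ with $j\in X$, first add the members of $Y_1$ to $X$ one at a time. By (b), this costs at most $18S_1$. Then add all of $Y_2$. By (a), this costs at most $4S_2$.
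\end{proof}

\begin{lem}\label{lem:swap}
If $i\in A$ is unstable toward $B$, then for some $r\in(0,R_i)$ the cluster swap lowers the potential by at least $\frac15P_i^{1+\gamma}R_i^{-1/2}$.
\end{lem}
\begin{proof}
Write $P=P_i$, $R=R_i$, $T(r)=T_i(A,r)$ and $\rho(\tau)=\rho_i(A,\tau)$. A swap splits $A$ and $B$ along $Z_r$ and then merges the four pieces crosswise. We integrate the effect of each step over $r\in(0,R)$ with the weight $r^{-1/2}$.

\emph{Splitting.} By monotonicity, no term $\psi_k$ increases. If $\rho(\tau)>r$, then $\rho_i(A\cap Z_r,\tau)=\infty$. Hence $\psi_i$ decreases by at least
\[
g(r)=\int_{\{\tau\in(0,P):\,\rho(\tau)>r\}}T(\rho(\tau))^\gamma d\tau .
\]
Since $\theta\gamma=1/2$,
\[
\int_0^Rg(r)r^{-1/2}dr=2\int_0^P\left(\min\{\rho(\tau),R\}^\theta\,T(\rho(\tau))\right)^\gamma d\tau .
\]
If $\rho(\tau)\leq R$, then $\rho(\tau)^\theta T(\rho(\tau))\geq P$. If $\rho(\tau)>R$, then $\mu_i(A,s)<\tau$ for $R\leq s<\rho(\tau)$, and (\ref{eq:R}) gives
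\[
T(\rho(\tau))\geq T(R)-(P+\tau)R^{-\theta}=(P-\tau)R^{-\theta}.
\]
In both cases the integrand is at least $(P-\tau)^\gamma$, so
\begin{equation}\label{eq:gain}
\int_0^Rg(r)r^{-1/2}dr\geq\frac{2}{1+\gamma}P^{1+\gamma}\geq1.6\,P^{1+\gamma}.
\end{equation}

\emph{Merging.} Each merge joins a set $X\subseteq Z_r$ of total power at most $\alpha P$ to a set $Y=H\setminus Z_r$, where $H$ is a class with $R^\theta J_i(H,R)\leq\beta P$. For $X=A\cap Z_r$ and $H=B$ we can take $(\alpha,\beta)=(2,\eta)$. For $X=B\cap Z_r$ and $H=A$ we can take $(\alpha,\beta)=(\eta,1)$.

Let $Y_1=\{k\in H:r<D_{ik}\leq R\}$ and $Y_2=\{k\in H:D_{ik}>R\}$. For $k\in Y_1$ we have $I_X(x_k)\leq\alpha P(D_{ik}-r)^{-\theta}$. For $j\in X$ and $k\in Y_2$ we have $D_{jk}\geq(1-r/R)D_{ik}$, and so $I_{Y_2}(x_j)\leq\beta P(R-r)^{-\theta}$. By Lemma \ref{lem:merge}, the merge costs at most
\[
22\Bigg((\alpha P)^\gamma\sum_{k\in H:\,r<D_{ik}\leq R}\frac{P_k}{\sqrt{D_{ik}-r}}+\frac{\alpha P(\beta P)^\gamma}{\sqrt{R-r}}\Bigg).
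\]
Now $\int_0^d(r(d-r))^{-1/2}dr=\pi$ for every $d>0$, and $\mu_i(H,R)\leq\beta P$. The weighted integral of the cost is therefore at most $22\pi(\alpha^\gamma\beta+\alpha\beta^\gamma)P^{1+\gamma}$. For the two merges together, it is at most
\begin{equation}\label{eq:loss}
22\pi\left(3\eta^\gamma+3\eta\right)P^{1+\gamma}\leq22\pi\cdot\frac{3.01}{180}P^{1+\gamma}<1.2\,P^{1+\gamma}.
\end{equation}
By (\ref{eq:gain}) and (\ref{eq:loss}), the weighted integral of the net decrease is at least $0.4P^{1+\gamma}$. The total weight is $2\sqrt R$, so some $r$ has the claimed decrease.
\end{proof}

\subsection{From Stability to Balance}

Stability is tested at one radius around each AP. A covering argument shows that it controls every point of the plane.

\begin{lem}\label{lem:cover}
Every stable profile is $C_0$-balanced, where $C_0=8^{\theta+1}/\eta$.
\end{lem}
\begin{proof}
Fix $y$, $A$ and $B$. Let $r_k=\|x_k-y\|$ and $\xi=2^{-\theta-2}\eta$. Call $i\in A$ \emph{covered} if there is an $s_i\in(0,r_i/3]$ with
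\begin{equation}\label{eq:cov}
\mu_i(B,s_i)\geq\xi\left(P_i+\mu_i(A,2s_i)\right).
\end{equation}
Let $Q$ be the set of uncovered members of $A$.

\emph{Covered APs.} Repeatedly select a remaining covered AP $i$ with the largest $s_i$, and delete all remaining covered APs within distance $2s_i$ of $x_i$, including $i$. The closed discs of radius $s_i$ around the selected APs are pairwise disjoint. The APs deleted with $i$ have total power at most $\mu_i(B,s_i)/\xi$, and are at distance at least $r_i/3$ from $y$. The members of $B$ in the disc of $i$ are at distance at most $4r_i/3$ from $y$. Summing over the selected APs gives
\begin{equation}\label{eq:c1}
I_{A\setminus Q}(y)\leq\frac{4^\theta}{\xi}I_B(y)=\frac{C_0}{2}I_B(y).
\end{equation}

\emph{Uncovered APs.} If $|Q|\leq1$, we are done. Otherwise, let $j$ and $j'$ be the nearest and second nearest members of $Q$ to $y$. Let $i\in\{j,j'\}$ have the smaller power, breaking ties arbitrarily. Then $\mu_i(A,D_{jj'})\geq P_i$, so $R_i\leq D_{jj'}\leq2r_{j'}$.

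Write $T=T_i(A,R_i)=2P_iR_i^{-\theta}$. Each $k\in Q\setminus\{j\}$ has $r_k\geq r_{j'}\geq r_i$, and hence $\max\{D_{ik},R_i\}\leq2r_k$. Therefore
\begin{equation}\label{eq:c2}
I_{Q\setminus\{j\}}(y)\leq2^\theta T .
\end{equation}
To bound $T$, we use stability, and then the failure of (\ref{eq:cov}) at all radii up to $r_i/3$:
\begin{align*}
\frac\eta2T\leq J_i(B,R_i)&\leq\xi\int_{R_i}^\infty\left(P_i+\mu_i(A,2s)\right)\theta s^{-\theta-1}ds+J_i(B,r_i/3)\\
&=\xi2^\theta T_i(A,2R_i)+J_i(B,r_i/3)\leq\frac\eta4T+J_i(B,r_i/3).
\end{align*}
Each $k\in B$ has $r_k\leq D_{ik}+r_i\leq4\max\{D_{ik},r_i/3\}$, so $J_i(B,r_i/3)\leq4^\theta I_B(y)$. Thus $T\leq4^{\theta+1}I_B(y)/\eta$, and (\ref{eq:c2}) gives $I_{Q\setminus\{j\}}(y)\leq\frac{C_0}2I_B(y)$. Adding (\ref{eq:c1}) yields $I_{A\setminus\{j\}}(y)\leq C_0I_B(y)$.
\end{proof}

Note that $C_0=8\cdot259200^\theta$ and $2^{18}=262144$, so $\log_2(1+C_0)\leq18\theta+3$.

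\subsection{Cluster Swap Algorithm and the Main Result}

Lemma \ref{lem:swap} gives a finite improvement property for cluster swaps, which leads to Algorithm \ref{alg}. The algorithm uses only the locations and powers that the APs already report to the database.

\begin{algorithm}[t]
\caption{Cluster Swap Algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{start} from an arbitrary profile.
\While{some AP $i$ is unstable toward some class $B$}
\State \textbf{list} the distinct sets $Z_r$ with $0<r<R_i$ (there are at most $N$).
\State \textbf{perform} the cluster swap, among these, that gives the lowest potential.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:part}
For arbitrary AP locations and powers and any number of channels, Algorithm \ref{alg} returns a $C_0$-balanced profile. With $P_\Sigma=\sum_nP_n$ and $P_{\min}=\min_nP_n$, it makes at most
\[
5\left(P_\Sigma/P_{\min}\right)^{1+\gamma}\left(D_{\max}/D_{\min}\right)^{1/2}
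\]
swaps. With identical channels, its output is a $(18\theta+3)$-Nash equilibrium for all benchmark locations.
\end{thm}
\begin{proof}
Since $\rho_k\geq D_{\min}$, each integrand in (\ref{eq:psi}) is at most $(P_\Sigma D_{\min}^{-\theta})^\gamma$. The potential therefore lies between $0$ and $P_\Sigma^{1+\gamma}D_{\min}^{-1/2}$. By Lemma \ref{lem:swap} and (\ref{eq:R}), each swap lowers it by at least $\frac15P_{\min}^{1+\gamma}D_{\max}^{-1/2}$. The final profile is stable, so Lemmas \ref{lem:cover} and \ref{lem:bal} apply.
\end{proof}

Because $C_0$ does not depend on the powers or the distances, we can represent unequal background levels by remote transmitters. This gives the main result.

\begin{thm}\label{thm:main}
Every network with a common spectrum has a $(18\theta+3)$-Nash equilibrium. Moreover, given the AP locations, the powers and the levels $\omega_m$, a single profile is such an equilibrium for all benchmark locations $y_n$ and all receiver noises $\sigma_n$.
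\end{thm}
\begin{proof}
For large $L$, add $M$ auxiliary APs at distinct points at distance $1$ from $z_L=(L,0)$. Give the $m$-th one the power $\omega_mL^\theta$. Take a $C_0$-balanced profile of the enlarged network.

As $L\to\infty$, the signal of each auxiliary AP at $z_L$ tends to infinity, while $I_{\mathcal N}(z_L)\to0$. If two auxiliary APs shared a channel, another channel would contain none of them, and balance would fail at $z_L$ for large $L$. We may therefore rename the channels so that the $m$-th auxiliary AP uses channel $m$.

Some profile $\boldsymbol a$ of the original APs occurs for arbitrarily large $L$. At any fixed point, the signal of the $m$-th auxiliary AP tends to $\omega_m$. Apply balance as in the proof of Lemma \ref{lem:bal}, and let $L\to\infty$ along these values. For all $n$, all $m\neq a_n$ and all $y\notin\{x_1,\dots,x_N\}$, we obtain
\[
\min\left\{I_{\{n\}}(y),\ \omega_{a_n}+I_{A_{a_n}\setminus\{n\}}(y)\right\}\leq C_0\left(\omega_m+I_{A_m}(y)\right).
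\]
Adding $\sigma_n$ to both noise terms preserves this inequality, since $C_0\geq1$. Hence (\ref{eq:min}) holds with $C=C_0$.
\end{proof}

The guarantee holds separately at every user location. It therefore also holds when the payoff of an AP is its worst throughput over a coverage region, or its average throughput over a fixed distribution of users.

The constant $18$ is large and has not been optimized. The content of Theorem \ref{thm:main} is that the gap stays bounded while the throughputs, the power ratios and the network size grow without limit. For identical channels and $N\leq2^{16\theta}$, Theorem \ref{thm:greedy} gives the smaller numerical bound.

\section{AP Channel Selection with Heterogeneous Powers and Spectrum}\label{sec:neg}

A cluster swap requires neighboring APs to be able to exchange channels. We now show that the gap is unbounded when the vacant channels and the powers both differ.

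\begin{thm}\label{thm:neg}
For every $\epsilon>0$, there is a network of four APs and four channels, with AP-dependent powers, vacant channels and noise, that has no $\epsilon$-Nash equilibrium. There is also such a network of eight APs and four channels in which all the $\omega_m^n$ are equal.
\end{thm}
\begin{proof}
Choose $\Lambda>2^{\epsilon+1}$ and let $h=\Lambda^{-2/\theta}<1$. APs $1$ and $3$ have unit power and are at distance $1$. Place $y_1$ at distance $1$ from $x_1$ and distance $h$ from $x_3$. On the other side of the line $x_1x_3$, place $y_3$ at distance $1$ from $x_3$ and distance $h$ from $x_1$.

APs $2$ and $4$ have power $\delta^\theta$, and are at distance $\delta$ from $y_3$ and $y_1$, respectively. Each of them has its own benchmark location at distance $\delta h$. Every AP has two vacant channels, a first choice and a fallback. The noise on the first choice is $\Lambda^{-2}$. The remaining data, and the received powers in the limit $\delta\to0$, are as follows.
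\begin{center}\small
\begin{tabular}{|c|c|c|c|cccc|}
\hline
 & First & & Noise on & \multicolumn{4}{c|}{Power at $y_n$ from}\\
$n$ & choice & Fallback & fallback & AP 1 & AP 2 & AP 3 & AP 4\\ \hline
1 & 1 & 2 & $\Lambda^{-1}$ & $1$ & $0$ & $\Lambda^2$ & $1$\\
2 & 1 & 3 & $\Lambda$ & $\Lambda^2$ & $\Lambda^2$ & $1$ & $0$\\
3 & 3 & 4 & $\Lambda^{-1}$ & $\Lambda^2$ & $1$ & $1$ & $0$\\
4 & 4 & 1 & $\Lambda$ & $1$ & $0$ & $\Lambda^2$ & $\Lambda^2$\\ \hline
\end{tabular}
\end{center}

Consider the limiting game, with AP indices modulo $4$. APs $1$ and $3$ have no channel in common. The SINR of AP $n$ on its fallback always lies in $[\Lambda-1,\Lambda]$. On its first choice, the SINR is below $1$ if AP $n-1$ uses that channel, and is at least $\Lambda^2$ otherwise.

So AP $n$ can gain at least $\log_2(\Lambda/2)>\epsilon$, unless it uses its first choice exactly when AP $n-1$ is absent from that channel. These four conditions are inconsistent:
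\begin{align*}
a_1=1&\Rightarrow a_2=3\Rightarrow a_3=4\Rightarrow a_4=1\Rightarrow a_1=2,\\
a_1=2&\Rightarrow a_2=1\Rightarrow a_3=3\Rightarrow a_4=4\Rightarrow a_1=1.
\end{align*}
Every profile of the limiting game thus has a deviation that gains more than $\epsilon$. By continuity, the same holds for small $\delta>0$.

For the second claim, fix such a $\delta$ with the four $y_n$ distinct, and set all noise levels to $\Lambda^{-2}$. For each $n\le4$, add an AP at distance $\delta'$ from $y_n$ whose only vacant channel is the fallback of $n$. Give it the power $(w_n-\Lambda^{-2})(\delta')^\theta$, where $w_n$ is the fallback noise in the table. As $\delta'\to0$, the payoffs of APs $1$ to $4$ tend to those of the first network.
\end{proof}

\section{Related Work}\label{sec:rel}

Most existence results for channel selection use potential games \cite{MS}; Yamamoto \cite{Yam} gives a survey. Babadi and Tarokh \cite{BT} and Chen and Huang \cite{CH} rely on symmetric cross gains. Kauffmann \emph{et al.} \cite{Kau} obtain a potential by also charging each AP for the interference that it causes. Chen and Huang \cite{CH2} allow asymmetry in the protocol model, and prove existence on directed acyclic graphs and directed forests. We keep the selfish payoff and the asymmetric physical gains, and relax the equilibrium by an additive gap.

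The closest work on approximate equilibria is by Bistritz and Leshem \cite{BL}. They show that approximate best responses converge to an $\epsilon$-equilibrium with high probability, for every fixed $\epsilon>0$. They assume uniformly random locations, a number of channels that grows with the network, and powers that shrink with it. Our gap is larger and our algorithms are not selfish dynamics, but Theorem \ref{thm:main} covers every placement, all powers and any number of channels. Berry and Tse \cite{BeT} characterize the Nash region of the two-user Gaussian interference channel to within one bit, in a game whose strategies are codes. We take the constant-gap viewpoint from that line of work. Comparing interference at nearby points by the triangle inequality, as in Theorems \ref{thm:equal} and \ref{thm:greedy}, is standard in SINR scheduling \cite{HM}. Treating transmitters in order of size is familiar from the coloring of disc graphs \cite{Mar}.

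Balance is a multiplicative form of envy-freeness up to one item \cite{Lip,Bud}. The APs are the items, and each point of the plane is an agent who compares every pair of bundles. For unrestricted valuations, Manurangsi and Suksompong \cite{MaS} show that exact consensus of this kind requires removing a number of items that grows with the number of agents. Conflict-free coloring \cite{HS} also imposes a condition at every point, but it asks for one uncontested signal and lets the number of colors grow.

The proof of Theorem \ref{thm:part} borrows three devices. The cluster swap is a geometric version of Kempe's interchange of two colors. Averaging over the radius of a ball is common in metric partitioning \cite{CKR}. The selection in Lemma \ref{lem:cover} is Vitali's covering argument with enlarged balls, as used for non-doubling measures by Nazarov \emph{et al.} \cite{NTV}. To our knowledge, the potential (\ref{eq:psi}) and the partition theorem are new.

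\section{Conclusion}\label{sec:con}

We studied AP channel selection in the plane with throughput evaluated at the users. With equal powers or a common spectrum, the best equilibrium gap that can be guaranteed is of order $\theta$, whatever the size and layout of the network. With different powers and different vacant channels, it is unbounded.

For a common spectrum, the best coefficient of $\theta$ lies between $\log_2 3$ and $18$, and we have not determined it. We also do not know whether a constant gap can be reached in time polynomial in the input length, or by unilateral moves alone.

\end{document}
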